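# No Dimensional Coresets for Classification by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alishahi and Phillips (2024) proved that sensitivity sampling gives coresets for regularized linear classification whose size is independent of the dimension. We give a short, self-contained proof of their theorem, including its kernel version, with smaller constants. The idea is to bound the sampling error by a paraboloid. If the apex of the paraboloid is left free, the bound follows by induction on the number of samples and completing a square. The one result we quote is McDiarmid's inequality, which serves only to make the failure probability small. The same computation gives the quadratic dependence on the regularization parameter found by Alishahi, Munteanu, Omlor and Phillips (2026).

## 1 Introduction

A coreset replaces a data set, or a distribution, by a few weighted points on which every model has nearly its true loss. In linear classification the number of points should not grow with the dimension, since kernels can make the dimension infinite.

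To be precise, let $P$ be a distribution of data vectors and $\mathcal W$ a set of models. For a function $\phi:\mathbb R\to[0,\infty)$ and a parameter $k>0$, put
$$
\ell(x,w)=\phi(\langle x,w\rangle)+\frac{\|w\|^2}{k},\qquad F(w)=\mathbb E_{x\sim P}\,\ell(x,w).
$$
Points $x_1,\dots,x_m$ with weights $u_1,\dots,u_m$ form an *$\varepsilon$-coreset* if
$$
\Big|\sum_{i=1}^m u_i\,\ell(x_i,w)-F(w)\Big|\le\varepsilon F(w)\qquad\text{for all } w\in\mathcal W.
$$
The usual choices of $\phi$ are:

- the sigmoid loss, $\sigma(t)=1/(1+e^t)$;
- the logistic loss, $\operatorname{logistic}(t)=\log(1+e^{-t})$;
- the hinge loss, $\operatorname{svm}(t)=\max(0,1-t)$.

Without the regularizer, small coresets need not exist (Munteanu et al., 2018). With it, Samadian et al. (2020) and Tolochinsky et al. (2022) obtained coresets whose size grows with the dimension.

Alishahi and Phillips (2024), cited below as [AP], removed this dependence. Their proof symmetrizes the error, cuts the parameter space into dyadic shells, applies a weighted contraction inequality on each shell, sums over the shells, and ends with McDiarmid's inequality. A separate calculus argument bounds the sensitivities of each loss.

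Alishahi, Munteanu, Omlor and Phillips (2026), cited as [AMOP], simplified and sharpened the analysis by estimating high moments of a Rademacher process. Their argument needs the reweighted data to have bounded norm, so it does not cover every sampling distribution allowed in [AP].

**Main Results.**

- We prove the main theorem of [AP], their no dimensional coreset bound (Theorem 1.4 there, and Theorem A.3 for kernels), at full strength.
- All of the uniformity in $w$ comes from one induction with a four-line step (Lemma 2.1). There are no shells, no higher moments, and no appeal to a contraction theorem.
- A two-line inequality (Lemma 2.2) replaces the sensitivity calculations for the individual losses.

*Table 1: Three proofs. Sizes are for the hinge loss, data in the unit ball, and constant failure probability.*

| Sampling | Tools | Coreset size | Reference |
|---|---|---|---|
| any upper sensitivity function | symmetrization, dyadic shells, weighted Ledoux–Talagrand contraction, McDiarmid | $O(k^3/\varepsilon^2)$ | [AP] |
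| by norm, or uniform on bounded data | symmetrization, Ledoux–Talagrand contraction, Khintchine–Kahane, higher moments | $O(k^2/\varepsilon^2)$ | [AMOP] |
| any upper sensitivity function | Lemma 2.1, McDiarmid | $O(k^2/\varepsilon^2)$ | this paper |

### 1.1 Preliminaries

Let $H$ be a separable real Hilbert space and let $\mathcal W\subseteq H$ be nonempty. Let $(\mathcal X,P)$ be a probability space mapped measurably into $H$. We write $x$ both for a point and for its image. The reader may take $\mathcal X=\mathcal W=H=\mathbb R^d$; kernels are treated in Appendix A. Suprema of continuous functions of $w$ can be taken over a countable set, and so are measurable. Throughout, $\varepsilon,\delta\in(0,1)$.

We use the sensitivity sampling of Langberg and Schulman (2010) and Feldman and Langberg (2011). An integrable function $s:\mathcal X\to(0,\infty)$ is an *upper sensitivity function* if, outside a null set of $x$ which we discard,
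$$
\ell(x,w)\le s(x)F(w)\qquad\text{for all } w\in\mathcal W.
$$
Its *total sensitivity* is $S=\mathbb E_P\,s$. Put
$$
\rho(x)=\frac{S}{s(x)},\qquad \mathrm dQ=\frac{\mathrm dP}{\rho}.
$$
Then $Q$ is a probability measure and $\mathbb E_Q[\rho f]=\mathbb E_P f$. An *$s$-sensitivity sample* of size $m$ consists of iid points $x_1,\dots,x_m\sim Q$ with weights $u_i=\rho(x_i)/m$.

**McDiarmid's inequality** (McDiarmid, 1989). *Let $Z$ be a function of $m$ independent random variables. If changing any one of them changes $Z$ by at most $c$, then $\Pr(Z\ge\mathbb EZ+t)\le\exp(-2t^2/(mc^2))$ for all $t>0$.*

### 1.2 Our Contributions

The proof naturally gives the following statement, in which $\phi$ need not be monotone or convex.

**Theorem 1.1.** *Let $\phi:\mathbb R\to[0,\infty)$ be $L$-Lipschitz, and let $s$ be an upper sensitivity function with total sensitivity $S$. Suppose that positive numbers $\mu,E_1,B$ satisfy*
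$$
\inf_{w\in\mathcal W}F(w)\ge\mu,\qquad \mathbb E_P\|x\|\le E_1, \tag{1}
$$
$$
\mathbb E_P\,\rho\le B,\qquad \mathbb E_P\big[\rho(x)\|x\|^2\big]\le BE_1^2. \tag{2}
$$
*Put $\kappa=LE_1\sqrt{k/\mu}$. Then an $s$-sensitivity sample of size*
$$
m\ge\frac1{\varepsilon^2}\Big(2B(3\kappa+1)^2+S^2\log\frac2\delta\Big)
$$
*is an $\varepsilon$-coreset with probability at least $1-\delta$.*

**Well-behaved distributions.** The theorem of [AP] is stated in terms of the following two parameters.

**Definition 1.2** ([AP]). Let $\phi:\mathbb R\to[0,\infty)$ be non-increasing and $L$-Lipschitz. The measure $P$ is *well-behaved*, with constants $E_1,E_2>0$, if
$$
\mathbb E_P\|x\|^2\le E_1^2\qquad\text{and}\qquad\mathbb E_P\,\phi\Big(\frac{\|x\|}{2E_1}\Big)\ge E_2.
$$

**Theorem 1.3** ([AP], Theorems 1.4 and A.3). *Let $P$ be well-behaved, let $s>1$ be an upper sensitivity function with total sensitivity $S$, and put*
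$$
C=(2LE_1+\phi(0))\max\Big(2E_1k,\frac1{E_2}\Big)+8LkE_1+1.
$$
*Then an $s$-sensitivity sample of size $m\ge\frac{2S}{\varepsilon^2}\big(8C^2+S\log\frac2\delta\big)$ is an $\varepsilon$-coreset with probability at least $1-\delta$.*

This is the case $B=S$ of Theorem 1.1. A restatement in [AP] (Theorem C.6) has $4E_1k$ in place of $2E_1k$. We prove the version with the smaller constant.

**Bounds for specific $\phi$.** For natural sampling distributions one can take $B\le2$ instead of $B=S$, which turns $k^3$ into $k^2$.

*Table 2: Losses, assumptions and sampling distributions.*

| Row | Function $\phi$ | Data assumption | Sampling distribution $Q$ |
|---|---|---|---|
| (a) | $\sigma$, logistic, svm | $\lVert x\rVert\le E_1$ almost surely | $P$ |
| (b) | $\sigma$, logistic, svm | $\mathbb E_P\lVert x\rVert\le E_1$ | proportional to $(E_1+\lVert x\rVert)\,\mathrm dP$ |
| (c) | $\sigma$ | $\mathbb E_P\lVert x\rVert^2\le E_1^2$ | $P$ |

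**Theorem 1.4.** *Let $\tau=\max(2,E_1^2k)$. In each row of Table 2, there is an $m=O(\tau^2\varepsilon^{-2}\log\frac2\delta)$ such that $m$ iid points from $Q$, with weights $\frac1m\frac{\mathrm dP}{\mathrm dQ}(x_i)$, form an $\varepsilon$-coreset with probability at least $1-\delta$. For the logistic loss, $\tau$ may be replaced by $\tau/\log\tau$.*

The dimension-free sizes in [AP] for these losses are cubic in $\tau$, up to a logarithm. The quadratic order in rows (a) and (b) is due to [AMOP], who also show that it is optimal for the hinge loss.

**Sample complexity.** Rows (a) and (c) use equal weights and need no knowledge of $P$ beyond $E_1$. They are therefore sample complexity bounds with relative error.

## 2 Proofs of Main Results

### 2.1 Proof of Theorem 1.1

Since $F(w)$ dominates both $\mu$ and $\|w\|^2/k$, it suffices to keep the sampling error below a low, flat paraboloid. We need this only for a paraboloid centered at the origin. Asking for it at every center $a$ is what makes an induction possible.

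**Lemma 2.1.** *Let $x,x_1,x_2,\dots$ be iid. Let the functions $h_x:H\to\mathbb R$ and vectors $z_x\in H$ depend measurably on $x$. Assume that $h_x(0)=0$, that $\mathbb E\|z_x\|^2\le v<\infty$, and that*
$$
|h_x(w)-h_x(w')|\le|\langle z_x,w-w'\rangle|\qquad\text{for all } w,w'\in H. \tag{3}
$$
*Put $\bar h=\mathbb E\,h_x$ and $D_n=\sum_{i=1}^n(h_{x_i}-\bar h)$. Then for all $n\ge0$, $\lambda>0$ and $a\in H$,*
$$
\mathbb E\sup_{w\in H}\big[D_n(w)-\lambda\|w-a\|^2\big]\le\frac{nv}{\lambda}.
$$

*Proof.* Dividing $h_x$ and $z_x$ by $\lambda$, and $v$ by $\lambda^2$, we may assume $\lambda=1$. Call the supremum $M_n(a)$. It is finite because $D_n$ is Lipschitz, and taking $w=0$ gives $M_n(a)\ge-\|a\|^2$. The case $n=0$ holds because $M_0(a)=0$.

Assume the claim for $n$ and every center. Fix $x_1,\dots,x_n$, write $x=x_{n+1}$, and let $G(w)=D_n(w)-\|w-a\|^2$. Then
$$
\begin{aligned}
2\,\mathbb E_xM_{n+1}(a)
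&\le\mathbb E_x\sup\,(G+2h_x)+\sup\,(G-2\bar h)\\
&\le\mathbb E_x\sup_{w,w'}\big[G(w)+G(w')+2h_x(w)-2h_x(w')\big]\\
&\le\mathbb E_x\sup_{w,w'}\big[G(w)+G(w')+2\langle z_x,w-w'\rangle\big]\\
&=\mathbb E_x\big[M_n(a+z_x)+M_n(a-z_x)+2\|z_x\|^2\big].
\end{aligned} \tag{4}
$$
The first line splits $2(G+h_x-\bar h)$ into two summands. The second uses $\sup(G-2\bar h)\le\mathbb E_x\sup(G-2h_x)$. The third uses (3), where the absolute value can be dropped because swapping $w$ and $w'$ changes only the sign of the inner product. The fourth completes the square in $w$ and in $w'$:
$$
-\|w-a\|^2\pm2\langle z,w-a\rangle=-\|w-(a\pm z)\|^2+\|z\|^2.
$$

Now average (4) over $x_1,\dots,x_n$. The last integrand is at least $-2\|a\|^2$, so we may take this average first, with $x$ fixed. The induction hypothesis at the centers $a\pm z_x$ gives $2\,\mathbb EM_{n+1}(a)\le2nv+2v$. ∎

The second lemma compares the loss at a point with the average loss.

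**Lemma 2.2.** *Let $\phi\ge0$ be $L$-Lipschitz, assume (1), and put $\kappa=LE_1\sqrt{k/\mu}$. For all $y\in H$ and $w\in\mathcal W$,*
$$
\ell(y,w)\le\Big(1+\kappa+\kappa\frac{\|y\|}{E_1}\Big)F(w).
$$

*Proof.* The Lipschitz property gives $\ell(y,w)-F(w)\le L(\|y\|+E_1)\|w\|$. Multiplying $\mu\le F(w)$ by $\|w\|^2/k\le F(w)$ gives $\|w\|\le\sqrt{k/\mu}\,F(w)$. ∎

*Proof of Theorem 1.1.* Write
$$
\widehat F(w)=\frac1m\sum_{i=1}^m\rho(x_i)\ell(x_i,w),\qquad
\widehat\rho=\frac1m\sum_{i=1}^m\rho(x_i),\qquad
Z=\sup_{w\in\mathcal W}\frac{\widehat F(w)-F(w)}{F(w)}.
$$
We apply Lemma 2.1 with $x\sim Q$ and
$$
h_x(w)=\rho(x)\big(\phi(\langle x,w\rangle)-\phi(0)\big),\qquad z_x=L\rho(x)\,x.
$$
By (2) we may take $v=BL^2E_1^2$. Since $h_x(w)=\rho(x)\big(\ell(x,w)-\ell(0,w)\big)$, we have
$$
\widehat F(w)-F(w)=\frac{D_m(w)}m+(\widehat\rho-1)\,\ell(0,w).
$$
Fix $\lambda>0$ and let $Y=\sup_{w\in H}[D_m(w)-\lambda\|w\|^2]\ge0$. For $w\in\mathcal W$,
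$$
D_m(w)\le Y+\lambda\|w\|^2\le\Big(\frac Y\mu+\lambda k\Big)F(w),
$$
and Lemma 2.2 gives $0\le\ell(0,w)\le(1+\kappa)F(w)$. Hence
$$
Z\le\frac{Y}{m\mu}+\frac{\lambda k}m+(1+\kappa)\,|\widehat\rho-1|. \tag{5}
$$
Lemma 2.1 gives $\mathbb EY\le mv/\lambda$. The variable $\widehat\rho$ has mean $1$ and variance at most $\mathbb E_Q[\rho^2]/m=\mathbb E_P[\rho]/m\le B/m$. Therefore
$$
\mathbb EZ\le\inf_{\lambda>0}\Big(\frac v{\lambda\mu}+\frac{\lambda k}m\Big)+(1+\kappa)\sqrt{\frac Bm}=(3\kappa+1)\sqrt{\frac Bm}.
$$

Finally, $0\le\rho(x)\ell(x,w)/F(w)\le S$, so changing one sample point changes $Z$ by at most $S/m$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$
Z\le(3\kappa+1)\sqrt{\frac Bm}+S\sqrt{\frac{\log(2/\delta)}{2m}}
\le\sqrt{\frac{2B(3\kappa+1)^2+S^2\log(2/\delta)}m}\le\varepsilon.
$$
The same argument with $-h_x$ in place of $h_x$ bounds $\sup_{\mathcal W}(F-\widehat F)/F$. A union bound finishes the proof. ∎

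### 2.2 Proof of Theorem 1.3

We have $\mathbb E_P\|x\|\le E_1$ by Cauchy–Schwarz. Since $s>1$, we have $\rho\le S$, so (2) holds with $B=S$.

If $\|w\|\le1/(2E_1)$, then $\langle x,w\rangle\le\|x\|/(2E_1)$, and monotonicity gives $F(w)\ge E_2$. Otherwise the regularizer gives $F(w)\ge1/(4E_1^2k)$. So (1) holds with $\mu=\min\big(E_2,1/(4E_1^2k)\big)$, and
$$
\sqrt{k/\mu}=\max\big(2E_1k,\sqrt{k/E_2}\big)\le\max(2E_1k,1/E_2)+k.
$$
Thus $2\kappa+1\le C$, and $2(3\kappa+1)^2\le\frac92C^2\le16C^2$. The sample size in Theorem 1.3 is therefore at least the one required by Theorem 1.1. ∎

### 2.3 Proof of the results in Table 2

For $\sigma$, logistic and svm, the pair $(\phi(0),L)$ is $(\frac12,\frac14)$, $(\log2,1)$ and $(1,1)$ respectively. If $\|w\|\le1/(2E_1)$, then $F(w)\ge\phi(0)-L/2\ge1/8$. Otherwise $F(w)\ge1/(4\tau)$. So we may take $\mu=1/(4\tau)$, which gives $\kappa\le2\tau$.

For the logistic loss, put $r=\frac13\log\tau$. If $\|w\|\le r/E_1$, then Jensen's inequality and monotonicity give
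$$
F(w)\ge\operatorname{logistic}(r)\ge\tfrac12e^{-r}\ge r^2e^{-3r}=r^2/\tau.
$$
Otherwise the regularizer is at least $r^2/\tau$. So here we may instead take $\mu=r^2/\tau$, which gives $\kappa\le3\tau/\log\tau$.

It remains to choose $s$ in each row.

- **(a)** By Lemma 2.2, $s\equiv1+2\kappa$ is an upper sensitivity function. Then $\rho\equiv1$, and (2) holds with $B=1$.
- **(b)** By Lemma 2.2, $s(x)=(1+\kappa)(1+\|x\|/E_1)$ is an upper sensitivity function, with $S\le2(1+\kappa)$. Then $\rho(x)\le2$ and $\rho(x)\|x\|\le2E_1$, so (2) holds with $B=2$.
- **(c)** Since $\sigma\le1$, we have $\ell(x,w)\le1+\|w\|^2/k\le(4\tau+1)F(w)$. Take $s\equiv4\tau+1$ and $B=1$.

In each case Theorem 1.1 gives the size stated in Theorem 1.4. ∎

## 3 Conclusion

The dimension disappears for a simple reason. Adding a sample point costs, on average, no more than shifting a paraboloid by $\pm z_x$ and raising it by $\|z_x\|^2$.

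Sensitivities and McDiarmid's inequality affect only the dependence on $\delta$. Indeed, the proof of (5) never uses that $s$ is an upper sensitivity function. Markov's inequality, applied to the right side of (5), already bounds the two-sided failure probability by $2(3\kappa+1)\sqrt{B/m}\,/\varepsilon$.

We have not treated the dimension-dependent bounds of [AP]. Nor does our argument give the nearly linear bounds in $k$ that [AMOP] obtain by chaining for the logistic and sigmoid losses.

## A Generalized Framework: Reproducing Kernel Hilbert Spaces

Let $\mathsf K$ be a reproducing kernel on $\mathcal X$ with Hilbert space $H$. Map $x$ to $\pm\mathsf K(x,\cdot)$, with a fixed choice of sign, and take $\mathcal W=\{\mathsf K(w,\cdot):w\in\mathcal X\}$. The loss becomes
$$
\phi(\pm\mathsf K(x,w))+\mathsf K(w,w)/k,
$$
and Theorem 1.3 becomes the two statements of Theorem A.3 in [AP]. Separability of $H$ was used only to make suprema measurable. That measurability is assumed tacitly in [AP], and under the same convention our proof applies to any $H$.

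**The ReLU loss.** The tables of [AP] also list the ReLU, which does not satisfy Definition 1.2. With the regularizer $\|w\|^2/k$ it has no dimension-free sampling bound ([AMOP], Theorem 3.7). The reduction in [AP] passes to the kernel $1+\mathsf K$, which changes the regularizer to $(1+\|w\|^2)/k$. Theorem 1.1 covers that problem, with $\phi(t)=\max(0,-t)+1/k$ and $\mu=1/k$.

## B Related Works

The closest works are [AP] and [AMOP]. Subtracting $\phi(0)$ and applying McDiarmid's inequality to the relative error follow [AP]. The parameter $k/\mu$, the bound on $\|w\|/F(w)$ in Lemma 2.2, and the norm sampling of row (b) appear in [AMOP].

The individual steps of (4) are classical. The first two lines are symmetrization performed on one point. The third is the two-point step behind the contraction inequality of Ledoux and Talagrand (1991), in the form with an additive offset used by Meir and Zhang (2003). Lemma 2.1 could also be deduced from that form.

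Localizing by a subtracted quadratic is the idea of offset Rademacher complexity (Liang et al., 2015). Kakade et al. (2008) bound linear classes one sample at a time through the dual of a strongly convex regularizer. Convolving with a quadratic to obtain a statement that passes to products recalls property $(\tau)$ of Maurey (1991). Our contribution is to merge these steps into one induction by freeing the center, and to observe that this induction is enough for the coreset theorem.

We did not use the general Rademacher bound of [AP], but it too can be read off from (4). This is their Theorem 1.1, with $S^2$ in the exponent as in its restatement, Theorem C.2. For an arbitrary family of nonnegative functions $f$ with upper sensitivity function $s$, put $h_x(f)=\pm\rho(x)f(x)/\mathbb E_Pf$. The first two lines of (4) use no structure of $G$ or $h_x$. They say that replacing $h_x-\bar h$ by $2h_x$, with a uniformly random sign, cannot decrease an expected supremum. Doing so for each sample point bounds the expected one-sided relative error by twice the Rademacher complexity, and McDiarmid's inequality then applies as in Section 2.1.
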